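# Tight Sketch Sizes for Proximal TT-ALS Subproblems Using TensorSketch with 4-wise Independent Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jiang, Yu and Qi proved that an order-$q$ TensorSketch with $O(3^q(s^2+s/\epsilon)/\delta)$ rows solves a proximal least squares subproblem of tensor train ALS to relative error $\epsilon$ with probability $1-\delta$. We determine how far this bound can be improved when the (bucket, sign) pairs of each mode are only known to be 4-wise independent. Consider a fixed subproblem whose design matrix has $s$ orthonormal columns, with proximal parameter $0\le\sigma\le1$ and $\epsilon\le1/64$. With $m$ rows, the worst failure probability over such hash families, subproblems and mode sizes is, up to absolute constants,

$$\min\Big\{1,\ \frac{2^q}{m}\min\Big\{s^2+\frac s\epsilon,\ \frac{s}{\sigma^2\epsilon}\Big\}\Big\}.$$

The lower bound persists under 7-wise independence. Its examples use signs that are correlated with the bucket map. For separately drawn signs and buckets, the upper bound still holds and its base 2 cannot be lowered, but we do not prove the full matching lower bound.

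## 1. Introduction

The tensor train (TT) format [13] stores a tensor of high order as a chain of third-order cores. A common way to fit the cores is alternating least squares (ALS) [9], in which each update is a least squares problem with exponentially many rows. TensorSketch [14, 16] compresses such a problem without forming its design matrix.

Chen, Jiang, Yu and Qi [8] combined TensorSketch with a proximal term. Starting from the matrix product estimate of Avron, Nguyen and Woodruff [5], they proved [8, Theorems 4.3 and 4.4] that

$$m=\max\{8s^2(2+3^q)/\delta,\ 8s(2+3^q)/(\epsilon\delta)\}\tag{1.1}$$

rows suffice. Here $q$ is the number of sketched modes and $s$ is the product of two adjacent TT-ranks. They found (1.1) conservative in experiments and asked for better estimates. Three questions arise. Is the base 3 correct? Must the exponential factor multiply $s^2$? What is gained from the proximal parameter, which is absent from (1.1)?

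Earlier work addresses parts of these questions. Ahle et al. [1, Appendix A.3] showed that the zero frequency contributes a term of order $3^q/m^2$ to the variance. Wacker et al. [18] obtained variance $O(2^q/m)$ for dense complex sketches, and Sharma et al. [17] did so for a variant of TensorSketch with complex signs. For subspace embeddings with one nonzero per column, Nelson and Nguyen [12] proved that $\Omega(s^2)$ rows are needed, and Li and Liu [10] sharpened this to $\Omega(s^2/(\epsilon^2\delta))$. These two bounds do not grow with $q$. Avron, Clarkson and Woodruff [4] replaced $s$ by the statistical dimension in ridge regression. For an orthonormal design that dimension is $s/(1+\sigma)$, so their quadratic term remains. We know of no earlier lower bound for TensorSketch in which an exponential in $q$ multiplies $s^2$.

Bound (1.1) is a guarantee for every hash family with a prescribed amount of independence. Following the viewpoint of Pătraşcu and Thorup [15] on hash tables, we test guarantees of this kind by constructing the worst family.

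### 1.1. Our Contributions

Throughout, put

$$\kappa=\frac{2^q}{m},\qquad \Lambda=\min\Big\{s^2+\frac s\epsilon,\ \frac{s}{\sigma^2\epsilon}\Big\},$$

where the second entry is infinite if $\sigma=0$.

- For orthonormal designs, $0\le\sigma\le1$ and $\epsilon\le1/64$, the worst failure probability with 4-wise independent (bucket, sign) pairs is $\Theta(\min\{1,\kappa\Lambda\})$ (Theorem 5.1). In this model the correct base is 2 and it multiplies every term. The proximal term begins to help when $\sigma^2$ exceeds order $1/(1+s\epsilon)$.
- In the same model, for $s\ge2$ and $\epsilon\le1/8$, the worst probability of distorting an $s$-dimensional subspace by more than $\epsilon$ is $\Theta(\min\{1,\kappa s^2/\epsilon^2\})$ (Theorem 5.3).
- For separately drawn signs and buckets, the upper bounds hold and the base 2 is optimal. For fixed $q$, the factor $\Lambda$ is also optimal when $\sigma>0$ and $m$ is a power of two (Proposition 5.4).

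As in the analysis of [8], the subproblem is fixed before the sketch is drawn. Our main examples have large mode sizes, which we do not quantify.

### 1.2. Notations

We write $[n]=\{1,\dots,n\}$, $\mathbf e_i$ for a coordinate vector and $\mathbf 1_L$ for the all-ones vector. The symbols $\otimes$, $\|\cdot\|_F$, $\|\cdot\|_2$ and $A^+$ denote the Kronecker product, Frobenius norm, spectral norm and pseudoinverse. A random map is *$k$-wise independent* if its values at any $k$ or fewer distinct points are independent and uniform.

The rows of a sketch are indexed by $\mathbb Z_m$. With $\omega=e^{-2\pi\mathrm i/m}$, the Fourier rows of a matrix $Y$ with $m$ rows are $\widehat Y(t)=\sum_j\omega^{tj}Y(j,:)$. A frequency $t$ is *real* if $2t=0$ in $\mathbb Z_m$, and *complex* otherwise.

Section 2 describes the problem and Section 3 proves the upper bound. Section 4 constructs the hard sketches, Section 5 derives the lower bounds, and Section 6 concludes.

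## 2. Backgrounds

### 2.1. Proximal TT-ALS

For a tensor of order $q+1$, the update of the $k$th core minimizes

$$f(X)=\|PX-B\|_F^2+\sigma\|X-C\|_F^2 .$$

Here $P=G_{>k}^\top\otimes G_{<k}\in\mathbb R^{N\times s}$ is built from the other cores and $N=n_1\cdots n_q$. The matrices $B$ and $C$ are unfoldings of the data and of the current core. The QR steps in [8] make the columns of $P$ orthonormal. In that case the minimizer $X_*$ satisfies

$$X_*=\frac{P^\top B+\sigma C}{1+\sigma},\qquad f(X)-f(X_*)=(1+\sigma)\|X-X_*\|_F^2.\tag{2.1}$$

The sketched problem replaces $P,B$ by $SP,SB$. We say that $S$ *fails* if some minimizer $\tilde X$ of the sketched problem has $f(\tilde X)>(1+\epsilon)f(X_*)$.

All our examples have $P=\mathbf u_q\otimes\cdots\otimes\mathbf u_2\otimes P_1$ with unit vectors $\mathbf u_k$. They are therefore updates of the second core at TT-ranks $(1,s,1,\dots,1)$.

### 2.2. TensorSketch

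A bucket map $h_k:[n_k]\to\mathbb Z_m$ and a sign map $v_k:[n_k]\to\{\pm1\}$ define a CountSketch $S_k$. Its $i$th column has the single nonzero entry $v_k(i)$, in row $h_k(i)$. Column $(i_1,\dots,i_q)$ of the TensorSketch $S$ has the single nonzero entry $\prod_kv_k(i_k)$, in row $\sum_kh_k(i_k)$. Consequently, if $Y_k=S_kU_k$ and $K=S(U_q\otimes\cdots\otimes U_1)$, then

$$\widehat K(t)=\widehat Y_q(t)\otimes\cdots\otimes\widehat Y_1(t).\tag{2.2}$$

**Definition 2.1 (Admissible sketch).** A TensorSketch is *admissible* if $S_1,\dots,S_q$ are independent and each satisfies one of the following conditions.

- (A) $h_k$ is 2-wise independent, $v_k$ is 4-wise independent, and the two maps are independent.
- (B) The map $i\mapsto(h_k(i),v_k(i))$ is 4-wise independent.

Condition (A) covers the usual reading of [5, 8], in which the two maps are drawn separately. Condition (B) covers the practice of taking the bucket and the sign from one 4-wise independent hash value [2, Section 1.3.2]. It implies the 3-wise and 4-wise independence that [8, Definition 2.3] asks of $h_k$ and $v_k$. Under either condition, the entries of $S_k$ have the same joint moments up to degree four as those of a fully random CountSketch. These moments are all that the proof of (1.1) uses.

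Let $\Phi=\Phi(m,q,s,\sigma,\epsilon)$ be the supremum of the failure probability over all mode sizes, all admissible sketches and all $P,B,C$ with $P^\top P=I_s$.

## 3. Accuracy of TensorSketch for proximal subproblems

Complex random variables have smaller fourth moments than real ones, a fact used in [17, 18]. The ordinary TensorSketch already benefits from it, because all but at most two frequencies are complex.

**Lemma 3.1 (Approximate matrix product).** *For an admissible $S$ and real matrices $A,B$ with $N$ rows,*

$$\mathbb E\|A^\top(S^\top S-I)B\|_F^2\le2\Big(\frac{2^q}m+\frac{3^q}{m^2}\Big)\|A\|_F^2\|B\|_F^2 .$$

*If $\kappa\le1$, the right side is at most $4\kappa\|A\|_F^2\|B\|_F^2$.*

*Proof.* It suffices to treat unit vectors $\mathbf a,\mathbf b$. Put $X_t=(\widehat S(t)\mathbf a)\overline{(\widehat S(t)\mathbf b)}$. Then $\langle S\mathbf a,S\mathbf b\rangle=m^{-1}\sum_tX_t$ and $\mathbb EX_t=\langle\mathbf a,\mathbf b\rangle$.

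For a single mode, write $z_t(i)=v(i)\omega^{th(i)}$ and consider

$$\mathbb E\big[z_t(i)\overline{z_t(j)}\,\overline{z_{t'}(i')}z_{t'}(j')\big].$$

It vanishes unless the indices pair up. It equals $1$ if $i=j$ and $i'=j'$. It equals the indicator of $t=t'$ if $i=i'\ne j=j'$, and the indicator of $t=-t'$ if $i=j'\ne j=i'$. Multiplying over the modes shows that $X_t$ and $X_{t'}$ are uncorrelated for $t'\ne\pm t$.

Taking $t'=t$ gives $\mathbb E|\sum_ia_iz_t(i)|^4\le\lambda_t(\sum_i|a_i|^2)^2$ for complex $a_i$, where $\lambda_t=2$ for complex $t$ and $\lambda_t=3$ for real $t$. If the $a_i$ are random and independent of this mode, Minkowski's inequality gives

$$\mathbb E\Big|\sum_ia_iz_t(i)\Big|^4\le\lambda_t\Big(\sum_i(\mathbb E|a_i|^4)^{1/2}\Big)^2 .$$

Induction on $q$ yields $\mathbb E|\widehat S(t)\mathbf a|^4\le\lambda_t^q$, and hence $\mathbb E|X_t|^2\le\lambda_t^q$. The variance of $m^{-1}\sum_tX_t$ is therefore at most $m^{-2}(2m\cdot2^q+2\cdot3^q)$. Finally, $3^q/m^2\le\kappa^2$. ∎

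**Theorem 3.2 (Upper bound).** *Let $S$ be admissible, let $P$ have full column rank, and let $\sigma\ge0$ and $0<\epsilon\le1$. Then $S$ fails with probability at most $16\kappa(s^2+s/\epsilon)$. If also $\|P\|_2\le1$ and $\sigma\le1$, it fails with probability at most $16\kappa\Lambda$.*

*Proof.* We may assume $\kappa\le1$. Put $H=P^\top P+\sigma I$, $Q=PH^{-1/2}$ and $R=B-PX_*$. Then $\|Q\|_F^2\le s$ and $\|R\|_F^2\le f(X_*)$. Define

$$G=I+Q^\top(S^\top S-I)Q,\qquad E=Q^\top(S^\top S-I)R .$$

Subtracting the two systems of normal equations gives $GH^{1/2}(\tilde X-X_*)=E$. Thus $f(\tilde X)-f(X_*)=\|G^{-1}E\|_F^2$ whenever $G$ is invertible.

Failure therefore requires $\|G-I\|_F>1/2$ or $\|E\|_F^2>\epsilon\|R\|_F^2/4$. By Lemma 3.1 and Markov's inequality, these events have probabilities at most $16\kappa s^2$ and $16\kappa s/\epsilon$.

If $\|P\|_2\le1$ and $0<\sigma\le1$, then $G\succeq\sigma H^{-1}\succeq(\sigma/2)I$ always holds. Failure then requires $\|E\|_F^2>\sigma^2\epsilon\|R\|_F^2/4$, which has probability at most $16\kappa s/(\sigma^2\epsilon)$. ∎

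## 4. Construction of hard TensorSketch matrices

A random sign vector is orthogonal to $(1,1)^\top$ with probability $1/2$. Such cancellation is a known source of exponential lower bounds for Khatri–Rao sketches [1, 7]. We reproduce it at the frequencies of $\mathbb Z_m$ and coordinate it between the modes.

The frequencies will be labelled by binary vectors. Each of the modes $2,\dots,q$ erases an affine hyperplane of labels. Two columns of the first mode then coincide as soon as they agree on the surviving labels, which is about $2^q$ times as likely as an ordinary collision.

Call a random $m\times p$ matrix *attainable* if it is a limit in distribution of matrices $S_1U_1$ of the following form:

- $U_1=I_p\otimes\mathbf 1_L/\sqrt L$, with $L\to\infty$;
- $S_1$ is a CountSketch with a fully random bucket map $h$;
- conditionally on $h$, the signs of $S_1$ are 7-wise independent.

These CountSketches satisfy (B). Let $\Gamma$ denote an $m\times p$ matrix with independent $N(0,1/m)$ entries.

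The next lemma uses symmetrization [11], the link between moment problems and bounded independence [6], and correction by a small mixture as in [3].

**Lemma 4.1 (Moment matching).** *Let $Y^{(\nu)}\to Y$ in distribution, where each $Y^{(\nu)}$ has finite moments of all orders. If the joint moments of $Y^{(\nu)}$ of degree at most 7 converge to those of $\Gamma$, then $Y$ is attainable.*

*Proof.* Let $\psi$ be the vector of all monomials of degree at most 7 in the $mp$ entries, including the constant 1. Let $\Omega=[-1,1]^{m\times p}$. Put $\eta_\nu=\|\mathbb E\psi(Y^{(\nu)})-\mathbb E\psi(\Gamma)\|$, and choose $\rho=\rho_\nu\in(0,1)$ with $\rho_\nu\to0$ and $\eta_\nu/\rho_\nu\to0$.

Fix $\nu$ and draw $h$. Each entry of $S_1U_1$ is $L^{-1/2}$ times the sum of the signs in one *cell*, meaning the indices of one block of length $L$ that fall in one bucket. Call $h$ *typical* if all $mp$ cells have size within $L^{2/3}$ of $L/m$. This has probability tending to one. For atypical $h$, use independent uniform signs.

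For typical $h$, let $\mu$ be the law of $S_1U_1$ under independent uniform signs. Let $Y'$ be a point of the support of $\mu$ nearest to $Y^{(\nu)}$. As $L\to\infty$, the following hold uniformly over typical $h$.

- The measure $\mu$ converges to the law of $\Gamma$, weakly and in all moments.
- $Y'\to Y^{(\nu)}$ in every $L^r$ with $r<\infty$, by dominated convergence. Indeed, the support of $\mu$ is a grid whose mesh tends to zero and whose range tends to infinity.
- The matrix $H=\int_\Omega\psi\psi^\top d\mu$ converges to its Gaussian counterpart, which is positive definite.

Hence, for large $\nu$ and then large $L$, the vector

$$\mathbf a=\frac{1-\rho}{\rho}H^{-1}\Big(\int\psi\,d\mu-\mathbb E\psi(Y')\Big)$$

has $\|\mathbf a\|_1\le1$. The measure $d\mu'=(1+1_\Omega\,\mathbf a^\top\psi)\,d\mu$ is then nonnegative, and

$$(1-\rho)\,\mathbb E\psi(Y')+\rho\int\psi\,d\mu'=\int\psi\,d\mu.\tag{4.1}$$

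The constant coordinate of (4.1) shows that $\mu'$ is a probability measure. Let $Z=Y'$ with probability $1-\rho$, and otherwise draw $Z$ from $\mu'$. Choose the signs uniformly among those with $S_1U_1=Z$.

Given the sum of the signs in a cell, the mean of a product of $j$ distinct signs of that cell is a fixed multiple of their $j$th elementary symmetric function, taken over the whole cell. By Newton's identities this is a polynomial of degree at most $j$ in the sum. Different cells are independent given $Z$. So the conditional mean of a product of one to seven distinct signs is a polynomial of degree at most 7 in $Z$. By (4.1), its expectation is the same as for independent signs, namely zero. The signs are therefore 7-wise independent given $h$.

Letting $L$ grow fast enough with $\nu$ gives $S_1U_1\to Y$ in distribution. ∎

Let $\mathcal T=\{0,\dots,\lfloor m/2\rfloor\}$. A real matrix can be specified by choosing its Fourier rows on $\mathcal T$ arbitrarily, provided they are real at real frequencies. For $\Gamma$ these rows are independent. They are distributed as $\xi_0$ at real frequencies and as $(\xi_0+\mathrm i\xi_1)/\sqrt2$ at complex ones, where $\xi_0,\xi_1$ are independent standard Gaussian vectors.

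Put $\ell=\lfloor\log_2m\rfloor$. Since $|\mathcal T|\le2^\ell$, we may identify $\mathcal T$ with a subset of $\mathbb F_2^\ell$. Any three distinct points of a binary vector space are affinely independent, so a uniformly random affine map on it is 3-wise independent.

**Lemma 4.2 (Erasing a hyperplane).** *Let $\beta:\mathbb F_2^\ell\to\mathbb F_2$ be a uniformly random affine function. For $t\in\mathcal T$, let $\zeta_t$ be uniform on the circle of radius $\sqrt2$ if $t$ is complex, and uniform on $\{0,\pm\sqrt3\}$ if $t$ is real. Take all these objects independent. Then the vector $\mathbf y\in\mathbb R^m$ with $\widehat{\mathbf y}(t)=1_{\{\beta(t)=0\}}\zeta_t$ is attainable.*

*Proof.* The laws of $\mathbf y$ and of the Gaussian vector are both invariant under a phase rotation at any one complex frequency, and under a sign change at any one real frequency. So a monomial in the Fourier coefficients and their conjugates has mean zero unless it is a product of powers of the $|\widehat{\mathbf y}(t)|^2$. In degree at most 7 such a product involves at most three frequencies, and its mean factorizes.

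The absolute moments of orders $2,4,6$ are $1,2,4$ at complex frequencies and $1,3,9$ at real ones. The Gaussian values are $1,2,6$ and $1,3,15$. Thus the only mismatch is a deficit $d_t\in\{2,6\}$ in each $\mathbb E|\widehat{\mathbf y}(t)|^6$.

For large $\nu$, define a mixture $\mathbf y^{(\nu)}$. For each $t\in\mathcal T$, with probability $d_t\nu^{-6}$, its only nonzero coefficient on $\mathcal T$ is at $t$ and has modulus $\nu$ and a uniform phase or sign. With the remaining probability it equals $\mathbf y$. This adds $d_t\nu^{2j-6}$ to $\mathbb E|\widehat{\mathbf y}(t)|^{2j}$ for $j=1,2,3$, and otherwise changes the moments of degree at most 7 by $o(1)$. Lemma 4.1 applies. ∎

**Lemma 4.3 (The first mode).** *Let $\alpha_1,\dots,\alpha_p\in\mathbb F_2^D$ be distinct. Take the following independent objects:*

- *a uniformly random affine map $\phi:\mathbb F_2^\ell\times\mathbb F_2\to\mathbb F_2^D$;*
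- *a Haar orthogonal matrix $O\in\mathbb R^{p\times p}$;*
- *symmetric real variables $\varrho_{t,x}$ with $p\varrho_{t,x}^2\sim\chi_p^2$, for $t\in\mathcal T$ and $x\in\mathbb F_2$.*

*Define the row vectors*

$$\xi_{t,x}=\varrho_{t,x}\big((-1)^{\langle\alpha_j,\phi(t,x)\rangle}\big)_{j\in[p]}\,O .$$

*Let $\widehat Y(t)=\xi_{t,0}$ for real $t$ and $\widehat Y(t)=(\xi_{t,0}+\mathrm i\xi_{t,1})/\sqrt2$ for complex $t$. Then $Y$ is attainable.*

*Proof.* Each $\xi_{t,x}$ is a standard Gaussian vector. Given $O$, any three of them are independent, and each has second moment matrix $I_p$ because the $\alpha_j$ are distinct.

By the symmetry of the $\varrho_{t,x}$, a monomial has mean zero unless its degree in every $\xi_{t,x}$ is even. If its total degree is at most 7, it then involves at most three vectors, and at most one of them has degree above two. Condition on $O$ and integrate out the factors of degree two, which gives their Gaussian means. Any remaining factor involves a single Gaussian vector. Hence the moments up to degree 7 are those of independent Gaussian vectors, and Lemma 4.1 applies with $Y^{(\nu)}=Y$. ∎

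**Theorem 4.4 (Hard sketches).** *Let $m,q\ge1$ and $p\ge2$, and let $g\le p/2$ be a power of two, with $g=1$ allowed. There is a random matrix $K=K_0O\in\mathbb R^{m\times p}$, with $O$ Haar orthogonal and independent of $K_0$, that has the following properties.*

*(a) $K$ is a limit in distribution of matrices $SU$. Here $U=\mathbf u_q\otimes\cdots\otimes\mathbf u_2\otimes U_1$ is deterministic with orthonormal columns. The sketch $S$ is admissible, with fully random bucket maps and 7-wise independent (bucket, sign) pairs, and its mode sizes tend to infinity.*

*(b) $\Pr[\dim\ker K_0\ge g]\ge2^{-10}\min\{1,\kappa p^2/g\}$.*

*(c) If $\kappa\le1$, then $\mathbb E\|(K^\top K-I)\mathbf e_p\|^2\le4\kappa p$.*

*Proof.* Write $g=2^b$ and $a=\lfloor p/g\rfloor\ge2$. List the vectors $(\mathbf e_i,\gamma)\in\mathbb F_2^{a+1}\times\mathbb F_2^b$ in order of increasing $i$, and let $\alpha_1,\dots,\alpha_p$ be the first $p$. Take $Y$ from Lemma 4.3. Independently, take $q-1$ independent copies $(\mathbf y_k,\beta_k)$ from Lemma 4.2, and set

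$$\widehat K(t)=\widehat Y(t)\prod_{k=2}^q\widehat{\mathbf y}_k(t).$$

Define $K_0$ in the same way with $O$ replaced by $I_p$. Part (a) follows from the two lemmas and (2.2). Part (c) follows from (a), Lemma 3.1 and Fatou's lemma.

For (b), let $V$ be the $\mathbb F_2$-linear span of $\beta_2,\dots,\beta_q$, regarded as affine functions of $(t,x)$. Consider the differences

$$\Delta=(\mathbf e_i+\mathbf e_{i'},\gamma),\qquad 1\le i<i'\le a,\quad\gamma\in\mathbb F_2^b.\tag{4.2}$$

Their number is $J=\binom a2g\ge\max\{1,p^2/(16g)\}$. Each equals $\alpha_j+\alpha_{j'}$ for $g$ disjoint pairs $\{j,j'\}$.

Suppose that the affine function $\langle\Delta,\phi\rangle$ lies in $V$, and take one of these pairs. At a frequency $t$ where some $\beta_k(t)=1$, the row $\widehat K_0(t)$ is zero. At every other $t\in\mathcal T$ we have $\langle\Delta,\phi(t,x)\rangle=0$ for both $x$, so entries $j$ and $j'$ of $\widehat K_0(t)$ agree. Thus $K_0$ has $g$ disjoint pairs of equal columns, and $\dim\ker K_0\ge g$.

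A uniformly random binary matrix has full rank with probability at least $\prod_{j\ge1}(1-2^{-j})>1/4$. So $\dim V=\min\{q-1,\ell+1\}$ with probability above $1/4$. Condition on such a $V$. Distinct nonzero binary vectors are linearly independent, so the functions $\langle\Delta,\phi\rangle$ are pairwise independent and uniform. Each lies in $V$ with probability

$$\tau=|V|/2^{\ell+2}\ge\min\{\kappa/8,1/2\}.$$

By the second moment method, at least one of them does so with probability at least

$$\frac{J\tau}{1+J\tau}\ge\frac12\min\{1,J\tau\}\ge2^{-8}\min\{1,\kappa p^2/g\}.$$

This proves (b). ∎

**Corollary 4.5.** *Fix $\mathcal I\subset[p]$ and condition on $K_0$ with $\dim\ker K_0\ge g$. Let $W_0$ consist of $g$ orthonormal null vectors of $K_0$, and put $W=O^\top W_0$. Then $KW=0$, and with probability at least $1/12$,*

$$\|W(\mathcal I,:)\|_F^2\ge\frac{g|\mathcal I|}{2p}.\tag{4.3}$$

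*Unconditionally, such a $W$ exists with probability at least $c_0\min\{1,\kappa p^2/g\}$, where $c_0=2^{-14}$.*

*Proof.* Each entry of $W$ has second moment $1/p$ and fourth moment at most $3/p^2$. The left side of (4.3) therefore has mean $g|\mathcal I|/p$, and its second moment is at most three times its squared mean. Apply the Paley–Zygmund inequality and Theorem 4.4(b). ∎

## 5. Lower bounds of sketch size for proximal subproblems

We now convert the kernel of $K$ into an error of the sketched solution.

**Theorem 5.1 (Tight failure probability).** *There is an absolute constant $c>0$ such that, for all $m,q,s\ge1$, $0\le\sigma\le1$ and $0<\epsilon\le1/64$,*

$$c\min\{1,\kappa\Lambda\}\le\Phi\le\min\{1,16\kappa\Lambda\}.$$

*The lower bound still holds if the supremum is restricted to sketches with fully random bucket maps and 7-wise independent (bucket, sign) pairs.*

*Proof.* The upper bound is Theorem 3.2. For the lower bound we use Theorem 4.4 with $p>s$. Split $U=[P,P']$ and $K=[K_1,K_2]$ after the first $s$ columns, and split $W$ into its first $s$ rows $W_1$ and remaining rows $W_2$. Put $M=K_1^\top K_1$. If $\mathcal O$ is an open set and the sketch fails whenever $SU\in\mathcal O$, then the portmanteau theorem gives $\Phi\ge\Pr[K\in\mathcal O]$.

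*Step 1: the term $s/\epsilon$.* Consider the pairs $(p,g)=(2s,2^b)$ with $2^b\le s$, and $(p,g)=(2^js,1)$ with $j\ge1$. Their values of $p^2/g$ start below $8s$, tend to infinity, and increase by factors of at most 4. Since $\epsilon\le1/64$, one of these pairs satisfies

$$\frac{s}{32\epsilon}\le\frac{p^2}g\le\frac s{8\epsilon}.$$

Apply Corollary 4.5 with $\mathcal I=[s]$, and put $c_1=c_0/32$. With probability at least $c_1\min\{1,\kappa s/\epsilon\}$,

$$K_1W_1+K_2W_2=0,\qquad\|W_1\|_F^2\ge\frac{gs}{2p}\ge4\epsilon p.\tag{5.1}$$

First let $\sigma>0$. Take $B=[0,P']$ and $C=[I_s,0]$, each with $p$ columns. Then $X_*=\sigma C/(1+\sigma)$ and $f(X_*)=\sigma s/(1+\sigma)+p-s\le p$. When $SU=K$, the sketched solution is

$$\tilde X=(M+\sigma I)^{-1}[\sigma I,\ K_1^\top K_2].$$

The matrix $Z=\begin{bmatrix}W_1\\-W_2\end{bmatrix}$ has orthonormal columns. By (5.1), $\tilde XZ=W_1$, so $(\tilde X-X_*)Z=W_1/(1+\sigma)$. Now (2.1) gives

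$$f(\tilde X)-f(X_*)\ge\frac{\|W_1\|_F^2}{1+\sigma}\ge2\epsilon p>\epsilon f(X_*).$$

The left side is continuous in $K$. Hence

$$\Phi\ge c_1\min\{1,\kappa s/\epsilon\}.\tag{5.2}$$

Next let $\sigma=0$. Take $B=[P',N^{-1/2}I_N]$, so that $X_*=[0,N^{-1/2}P^\top]$ and $f(X_*)\le\|B\|_F^2\le p$. Define the open set

$$\mathcal O=\{\lambda_{\min}(M)<1/(8mp)\}\cup\{M\succ0,\ \|K_1^+K_2\|_F^2>\epsilon p\}.$$

Every $K$ satisfying (5.1) lies in $\mathcal O$, because $M\succ0$ implies $K_1^+K_2W_2=-W_1$.

The matrix $SS^\top$ is diagonal and lists the bucket sizes. With probability tending to one, every bucket of $h_1$ has at least $n_1/(2m)$ elements, and then $SS^\top\succeq\frac N{2m}I$. Assume this, and suppose that $SU=K\in\mathcal O$.

- If $M$ is singular, the sketched minimizers form an unbounded set, so $S$ fails.
- If $0<\lambda_{\min}(M)<1/(8mp)$, the second block $N^{-1/2}K_1^+S$ of $\tilde X$ has Frobenius norm above $2\sqrt p$. The second block of $X_*$ has norm at most 1, so $\|\tilde X-X_*\|_F^2>p$ and $S$ fails.
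- Otherwise the first block $K_1^+K_2$ causes failure.

So (5.2) also holds for $\sigma=0$.

*Step 2: the term $\min\{s^2,s/(\sigma^2\epsilon)\}$.* If $\kappa s>1$, then (5.2) already proves the theorem, so assume $\kappa s\le1$. Let $p=s+1$, and let $g\ge1$ be the least power of two exceeding $8p\sigma^2\epsilon$. Then $g\le\max\{1,16p\sigma^2\epsilon\}\le p/2$.

Take $B=P'$, which is a single column, and $C=0$. Then $X_*=0$ and $f(X_*)=1$. Success requires a solution $\mathbf x$ of

$$\sigma\mathbf x=K_1^\top(K_2-K_1\mathbf x),\qquad\|\mathbf x\|^2\le\epsilon.\tag{5.3}$$

By compactness, the matrices $K$ for which (5.3) has no solution form an open set.

Apply Corollary 4.5 with $\mathcal I=\{p\}$. With probability at least $c_0\min\{1,\kappa p^2/g\}$, the matrix $K$ has a unit null vector $(\mathbf w,\theta)$ whose last coordinate satisfies $\theta^2\ge g/(2p)$. By Theorem 4.4(c), $\|(K^\top K-I)\mathbf e_p\|\le1/4$ outside an event of probability at most $128\kappa s$.

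Suppose that both events occur and that $\mathbf x$ solves (5.3). Since $K_1\mathbf w=-\theta K_2$,

$$\sigma\sqrt\epsilon\ge\sigma|\mathbf w^\top\mathbf x|=|\theta|\,\big|\|K_2\|^2-K_2^\top K_1\mathbf x\big|\ge|\theta|\Big(\frac34-\frac14\Big).$$

This gives $g\le8p\sigma^2\epsilon$, a contradiction. Therefore

$$\Phi\ge\frac{c_0}{16}\min\Big\{1,\ \kappa s^2,\ \frac{\kappa s}{\sigma^2\epsilon}\Big\}-128\kappa s .$$

By (5.2), $\kappa s\le\Phi/c_1$, so the last term can be absorbed into the left side. Combine the result with (5.2) and $\Lambda\le s/\epsilon+\min\{s^2,s/(\sigma^2\epsilon)\}$. ∎

**Corollary 5.2 (Sketch size).** *Under the assumptions of Theorem 5.1, let $0<\delta<c$. Then $\Phi\le\delta$ holds if $m\ge16\cdot2^q\Lambda/\delta$, and only if $m\ge c\,2^q\Lambda/\delta$.*

For $\sigma=0$, the only improvement of (1.1) that is valid for all admissible sketches is thus the replacement of 3 by 2, up to constants. For $\sigma=1/2$, the value used in the experiments of [8], the correct order is $2^qs/(\epsilon\delta)$.

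The same construction also settles the subspace embedding bound of [5] for admissible sketches.

**Theorem 5.3 (Subspace embedding).** *Let $s\ge2$ and $0<\epsilon\le1/8$. The supremum of $\Pr[\|P^\top S^\top SP-I_s\|_2>\epsilon]$, over all mode sizes, admissible $S$ and $P$ with $P^\top P=I_s$, is within absolute constant factors of $\min\{1,\kappa s^2/\epsilon^2\}$.*

*Proof.* The upper bound follows from Lemma 3.1 and Markov's inequality. For the lower bound, use Theorem 4.4 with $g=1$ and $p=\lfloor s/(4\epsilon)\rfloor\ge2s$, and let $P$ be the first $s$ columns of $U$.

Condition on a $K_0$ that has a unit null vector $\mathbf w$. Let $\mathcal V$ be the span of the first $s$ columns of $O$, and let $\theta$ be the length of the projection of $\mathbf w$ onto $\mathcal V$. By Corollary 4.5, $\theta^2\ge s/(2p)\ge2\epsilon$ with probability at least $1/12$.

Write the normalized projection as $\theta\mathbf w+\sqrt{1-\theta^2}\,\mathbf z$, and choose a uniform unit vector $\mathbf z'$ in $\mathcal V\cap\mathbf w^\perp$. Given $\theta$, each of $\mathbf z,\mathbf z'$ is uniform on the unit sphere of $\mathbf w^\perp$, by rotation invariance. If $\theta^2\ge2\epsilon$ and $\|K_1^\top K_1-I\|_2\le\epsilon$, then

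$$\|K_0\mathbf z'\|^2\le1+\epsilon,\qquad\|K_0\mathbf z\|^2\ge\frac{1-\epsilon}{1-2\epsilon}>1+\epsilon .$$

The events $\|K_0\mathbf z'\|^2\le1+\epsilon$ and $\|K_0\mathbf z\|^2>1+\epsilon$ have conditional probabilities that sum to one. So they hold together with probability at most $1/2$. The open event $\|K_1^\top K_1-I\|_2>\epsilon$ therefore has probability at least $\frac1{24}2^{-10}\min\{1,\kappa p^2\}$. Since $p\ge s/(8\epsilon)$, Theorem 4.4(a) completes the proof. ∎

In Theorem 4.4, the signs are not independent of the whole bucket map. The following statements hold when they are.

**Proposition 5.4 (Separately drawn signs and buckets).**

*(i) Let $m$ be a power of two, $0<\sigma\le1$ and $0<\epsilon\le1/64$. There is a TensorSketch with 3-wise independent bucket maps and independent, fully random signs that fails on some orthonormal subproblem with probability at least $c'\min\{1,\Lambda/m\}$. Here $c'>0$ is an absolute constant.*

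*(ii) Let all bucket and sign maps be fully random and independent, and fix $q$, $s$ and $\sigma\ge0$. For the subproblem of Step 2, as first the mode sizes and then $m$ tend to infinity,*

$$m\,\frac{f(\tilde X)-f(X_*)}{f(X_*)}\longrightarrow\frac{2^{q-1}}{1+\sigma}\,\chi_s^2\quad\text{in distribution}.$$

*Hence, even for these sketches, (1.1) does not hold for all $q$ and $\epsilon$ with a base smaller than 2, whatever the absolute constant in front.*

*Proof.* (i) Take $n_1=p$ and $n_2=\cdots=n_q=1$, so that $S^\top S=S_1^\top S_1$. Identify the buckets with the vectors of $\mathbb F_2^{\log_2m}$. Let $h_1(j)$ be the value of a uniformly random affine map at the label $\alpha_j$ from Theorem 4.4. The linear part of this map annihilates each difference (4.2) with probability $1/m$. These events are pairwise independent, and each produces $g$ disjoint collisions.

Thus $K=SO$ satisfies parts (b) and (c) of Theorem 4.4 with $\kappa$ replaced by $2/m$, where (c) is Lemma 3.1 with $q=1$. Repeat Steps 1 and 2 with $U=O$. In each step, fix an $O$ whose failure probability is at least the average.

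(ii) By the central limit theorem, each $S_kU_k$ tends to a Gaussian matrix. By (2.2) and Parseval's identity, the limit $K$ of $SU$ satisfies

$$K^\top K=\frac2m\sum_{t\in\mathcal T\text{ complex}}w_t\operatorname{Re}(\mathbf z_t^*\mathbf z_t)+O_P(1/m).$$

Here the $\mathbf z_t$ are standard complex Gaussian row vectors, each $w_t$ is a product of $q-1$ exponential variables of mean one, and all of these are independent. We have $\mathbb Ew_t=1$ and $\mathbb Ew_t^2=2^{q-1}$. The first $s$ entries in the last column of $\operatorname{Re}(\mathbf z_t^*\mathbf z_t)$ are centered and uncorrelated, with variance $1/2$.

As $m\to\infty$, it follows that $M\to I_s$ in probability and $\sqrt m\,K_1^\top K_2\to N(0,2^{q-1}I_s)$ in distribution. Insert $\tilde X=(M+\sigma I)^{-1}K_1^\top K_2$ into (2.1). The last assertion follows by fixing $s$ and $\delta$, taking $q$ large, and letting $\epsilon\to0$. ∎

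## 6. Conclusion

For orthonormal proximal TT-ALS subproblems with $\sigma\le1$ and small $\epsilon$ and $\delta$, 4-wise independent (bucket, sign) pairs guarantee relative error $\epsilon$ at sketch size

$$\Theta\Big(\frac{2^q}{\delta}\min\Big\{s^2+\frac s\epsilon,\ \frac s{\sigma^2\epsilon}\Big\}\Big)$$

and at no smaller order. No argument that uses only the joint moments of each CountSketch up to degree seven can give a better bound that is uniform in the mode sizes. A further improvement must use more independence, the independence of the entire sign and bucket maps, or special properties of the data. We have not determined whether $2^q$ must multiply $s^2$ when a 3-wise independent bucket map and a 4-wise independent sign map are drawn separately.
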